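\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{{\bf w}}
\newcommand{\y}{{\bf y}}
\newcommand{\ba}{{\bf a}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Learning a Direction in the Worst Case:\\
Regret Asymptotics for Rough Potentials\\ from Spin Glass Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sequential prediction with distributions that depend on an
unknown direction in $N$ dimensions, when the $\alpha N$ examples are
chosen by an adversary. If the potential defining the model is continuous
and has a single, well separated minimum at $\lambda_0$, learning is
retarded up to the exact threshold $\alpha=1/(1+\lambda_0^2)$. Our main
result concerns bounded, H\"older continuous potentials whose squared
Hellinger distance behaves like $(1-q)^\nu$ in the overlap $q$, with
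$0<\nu<1$, so that the Fisher information is infinite. Letting
$N\to\infty$ and then $\alpha\to\infty$, we determine the minimax regret
and the Bayes risk including their constant terms. They differ by
$1/\nu-1/2-\frac{1-\nu}{2\nu}\ln(1-\nu)$ per dimension, in place of the
classical value $1/2$. In the same limit we obtain the R\'enyi risks
between these two extremes. They have a phase transition at order
$1/(1-\nu)$.
\end{abstract}
PACS numbers: 89.70.-a, 75.10.Nr, 02.50.-r

\medskip

A learner who has understood a data source can compress its output, and
the excess code length is therefore a basic measure of learning. When
parameters and examples are both numerous, this measure is the free
energy of a disordered system. Herschkowitz and Opper \cite{HO01} used
this fact to study distributions with one hidden symmetry axis. They
derived variational bounds on the average excess code length, the Bayes
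risk, and applied them to retarded learning \cite{Retarded}, the regime in
which no estimator improves on one that ignores the data. Their bounds
also give the logarithmic growth of the risk for certain nonsmooth
distributions, where expansions in terms of the Fisher information are not
available.

All of this presupposes that the data really come from the model. In
coding and gambling one often wants a guarantee for every individual
sequence, which leads to the minimax regret \cite{Shtarkov}. For regular
models of fixed dimension the price of the guarantee is well known: the
regret \cite{Rissanen} exceeds the Bayes risk under Jeffreys' prior
\cite{ClarkeBarron} by one half nat per parameter. The R\'enyi risks
between the two were computed for finite alphabets in \cite{Yagli}. Much
less is known without regularity. The leading term of the Bayes risk in
fixed dimension follows from Hellinger entropy \cite{HausslerOpper}, and
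there are finer expansions for discontinuous densities \cite{Ghosal}. For
the regret, the general results are entropy bounds which leave constant
factors open \cite{Entropy}, while precise expansions concern special
classes such as those of logistic type (see e.g. \cite{Logistic}). The
rigorous replica formulas for high dimensional regression \cite{Barbier}
describe the average case.

In this letter we ask what becomes of both phenomena of \cite{HO01}, the
retardation and the nonsmooth asymptotics, when the data are adversarial.
The first question has a short geometric answer. For the second we show
that, at large $\alpha$, a bounded, H\"older continuous, rough potential can be
enclosed between two Gaussian spin glasses whose risks agree up to a
vanishing error per dimension. This yields explicit constants, which to our
knowledge are the first for the regret of a family of continuous densities
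with infinite Fisher information.

The model is that of \cite{HO01}. A unit vector $\w\in\mathbb{R}^N$
defines the density
\begin{equation}\label{model}
P(\x|\w)=P_0(\x)\,e^{-V(\w\cdot\x)},
\end{equation}
where $P_0$ is the standard Gaussian and $\int D\lambda\,e^{-V(\lambda)}=1$,
with $D\lambda$ the standard Gaussian measure on the line. We write $\mu$
for the uniform distribution on the unit sphere and $\|\cdot\|_\beta$ for
the norm of $L^\beta(\mu)$. Under $\E$ the examples
$\x^m=\x_1,\ldots,\x_m$ are drawn independently from $P_0$, and under
$\E_\w$ from (\ref{model}). Their likelihood ratio is
$L_m(\w)=\exp[-\sum_iV(\w\cdot\x_i)]$.

A sequential estimator is equivalent to a joint density $\hat P(\x^m)$,
and its cumulative loss relative to $\w$ is
$r=\ln[P(\x^m|\w)/\hat P(\x^m)]$. For $1<\beta<\infty$ we define the
R\'enyi risk
\begin{equation}\label{risk}
R_m^\beta=\min_{\hat P}\frac1{\beta-1}
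\ln\int d\mu(\w)\,\E_\w\,e^{(\beta-1)r}.
\end{equation}
The end points of this family are the Bayes risk
$R^1_m=\min_{\hat P}\int d\mu\,\E_\w r$ of \cite{HO01} and the minimax
regret $R_m^\infty=\min_{\hat P}\sup_{\w,\x^m}r$. Clearly $R^\beta_m$ is
nondecreasing in $\beta\in[1,\infty]$. By H\"older's inequality the best
estimator is proportional to $P_0(\x^m)\|L_m\|_\beta$
\cite{Sibson,Shtarkov}, and so
\begin{equation}\label{sibson}
R^\beta_m=\frac{\beta}{\beta-1}\ln S(m),\qquad S(m)=\E\|L_m\|_\beta,
\qquad R_m^\infty=\ln\E\max_\w L_m(\w).
\end{equation}
Thus $S(m)$ is the moment of order $1/\beta$ of a partition function at
inverse temperature $\beta$. All the risks are nondecreasing in $m$, and
$R_m^\infty$ is subadditive. From now on $m=\lfloor\alpha N\rfloor$.

We first settle the question of retardation. Suppose that $V$ is
continuous and has a well separated minimum at $\lambda_0$, meaning that
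$\inf_{|\lambda-\lambda_0|>\epsilon}V(\lambda)>V(\lambda_0)$ for every
$\epsilon>0$. The trivial estimator $\hat P=P_0$ then has worst case regret
$R^{triv}_m=-mV(\lambda_0)$. {\em For such a potential, put
$\alpha_c=1/(1+\lambda_0^2)$. Then}
\begin{equation}\label{retard}
\lim_{N\to\infty}(R_m^{triv}-R^\infty_m)=0\ \ (\alpha<\alpha_c),\qquad
\liminf_{N\to\infty}\frac{R_m^{triv}-R^\infty_m}{N}>0\ \ (\alpha>\alpha_c).
\end{equation}

Indeed, the difference equals $-\ln\E e^{-{\cal E}}$, where
${\cal E}=\min_\w\sum_i[V(\w\cdot\x_i)-V(\lambda_0)]$. Let $X$ be the
matrix with rows $\x_i$. For $\alpha<\alpha_c$ the shortest solution of
$X\w=\lambda_0{\bf 1}$ has squared length distributed as
$\lambda_0^2m/\chi^2_{N-m+1}$, which tends to
$\lambda_0^2\alpha/(1-\alpha)<1$. Adding a vector from the kernel of $X$
gives a unit solution, so ${\cal E}=0$ with probability tending to one.

For $\alpha>\alpha_c$ fix a small $\epsilon$. There is an $\epsilon'>0$
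such that ${\cal E}\le\epsilon'N$ implies
$\min_\w|X'\w-\lambda_0{\bf 1}|\le\epsilon\sqrt m$ for some submatrix $X'$
with $m'=m-\lceil\epsilon N\rceil$ rows. For a fixed submatrix, Gordon's
inequality \cite{Gordon} bounds the mean of this minimum from below by
\[
\E|{\bf g}-\lambda_0{\bf 1}|-\E|{\bf g}'|
=\sqrt{m'(1+\lambda_0^2)}-\sqrt N+o(\sqrt N),
\]
where ${\bf g}$ and ${\bf g}'$ are standard Gaussian vectors of dimensions
$m'$ and $N$. The minimum is a $1$-Lipschitz function of $X'$. The event in
question therefore has probability at most $e^{-c'N}$, with $c'>0$
independent of the small $\epsilon$. For $\epsilon$ small enough there are
at most $e^{c'N/2}$ submatrices. Hence
$\E e^{-{\cal E}}\le e^{-\epsilon'N}+e^{-c'N/2}$, and (\ref{retard})
follows.

We come to the main result. Roughness will be measured by the Hellinger
affinity of two directions with overlap $q$,
\[
F(q)=\int Dx\int Dy\;e^{-\frac12V(x)-\frac12V(xq+y\sqrt{1-q^2})},
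\]
which is the function $F_{\lambda\gamma}$ of \cite{HO01} at
$\lambda=\gamma=\frac12$. {\em Assume that $V$ is bounded and H\"older
continuous with some exponent $h>0$, and that}
\begin{equation}\label{rough}
4\,[1-F(q)]\sim c\,(1-q)^\nu\quad\mbox{as }q\to1,\qquad c>0,\quad0<\nu<1.
\end{equation}
{\em Then for every $\beta\in[1,\infty]$}
\begin{equation}\label{main}
\lim_{\alpha\to\infty}\limsup_{N\to\infty}
\left|\frac{R^\beta_m}{N}-\frac1{2\nu}\ln(\nu c\alpha)-C_\beta\right|=0.
\end{equation}
{\em The constants depend on $\nu$ and $\beta$ only. At the end points
they are}
\begin{equation}\label{ends}
C_1=\frac1{2\nu}-\frac12,\qquad
C_\infty=\frac3{2\nu}-1-\frac{1-\nu}{2\nu}\ln(1-\nu),
\end{equation}
{\em and in between, with $\beta_c=1/(1-\nu)$,}
\begin{equation}\label{between}
C_\beta=\begin{cases}
\dfrac{1+\ln\beta}{2\nu}-\dfrac{\beta\ln\beta}{2(\beta-1)},
&1<\beta\le\beta_c,\\[3mm]
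\dfrac{\beta}{\beta-1}
\left[C_\infty-\dfrac{3+\ln[(1-\nu)\beta^2]}{2\nu\beta}\right],
&\beta_c\le\beta<\infty.
\end{cases}
\end{equation}
Note that $C_\beta$ is continuous on $[1,\infty]$. In the proof, $o(1)$
stands for a term that vanishes in the double limit of (\ref{main}) with
all other parameters fixed, and $C$ for constants that do not depend on
$N$ or $\alpha$.

Two tools are needed. The first is a chaining estimate, of the kind used
in \cite{Entropy}, which shows that the likelihood varies little on a
sufficiently small cap. For $t\ge1$ let
\[
\varrho=(t^2\alpha)^{-1/(2\nu)},\qquad
\Omega(\w_0)=\max_{|\w-\w_0|\le\varrho}\ln\frac{L_m(\w)}{L_m(\w_0)}.
\]
We claim that for $\alpha\ge\alpha_0(t)$
\begin{equation}\label{osc}
\E_{\w_0}e^{t\Omega(\w_0)}\le e^{CN},\qquad C\mbox{ independent of }t.
\end{equation}
Take $T_0=\{\w_0\}$, and for $j\ge1$ a $2^{-j}\varrho$-net $T_j$ of the cap
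with at most $(3\cdot2^j)^N$ points. Each $\w\in T_j$ has a parent
$\w'\in T_{j-1}$ within distance $\varrho_j=2^{1-j}\varrho$. Let $M_j$ be
the positive part of the largest $\ln[L_m(\w)/L_m(\w')]$ over these pairs,
so that $\Omega\le\sum_jM_j$.

For one pair and one example put $U=V(\w'\cdot\x)-V(\w\cdot\x)$.
Boundedness of $V$ and (\ref{rough}) give $\E U^2\le C\varrho_j^{2\nu}$.
Since $\E_{\w'}U\le0$, the Cauchy--Schwarz inequality gives
\[
\E_{\w_0}U\le\E\left[(e^{-V(\w_0\cdot\x)}-e^{-V(\w'\cdot\x)})U\right]
\le C\varrho^\nu\varrho_j^\nu .
\]
Moreover $|U|\le C|\varrho_jZ|^h$, where $Z$ is standard Gaussian under
$P_0$ and we may take $h\le1$. Put $t_j=2tj^3$. For large $\alpha$ we have
$Ct_j\varrho_j^{h/2}\le1$ for all $j$. Then $t_j|U|\le1$ if
$|Z|\le\varrho_j^{-1/2}$, and $t_j|U|\le|Z|$ otherwise, so that
$\E_{\w_0}U^2e^{t_j|U|}\le C\varrho_j^{2\nu}$. The inequality
$e^z\le1+z+z^2e^{|z|}$ and a union bound now yield
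\[
\ln\E_{\w_0}e^{t_jM_j}
\le CNj+Cm\,(t_j\varrho^\nu\varrho_j^\nu+t_j^2\varrho_j^{2\nu})
\le CN(j+j^62^{-j\nu}).
\]
H\"older's inequality with the weights $t/t_j$, whose sum is less than
one, proves (\ref{osc}).

A cap of radius $\varrho$ has measure $\mu_\varrho\ge(\varrho/3)^N$. Every
$\w_0$ in the cap around the maximizer of $L_m$ satisfies
$\max L_m\le L_m(\w_0)e^{\Omega(\w_0)}$. Average this over the cap, extend
the integral to the sphere and take expectations. With $t=1$ we get
\begin{equation}\label{crude}
R_m^\infty\le N\left(\frac{\ln\alpha}{2\nu}+C\right).
\end{equation}
If we treat the points with $\Omega\le\epsilon N$ by H\"older's inequality
on the cap, and only the others by (\ref{osc}), we get instead
\begin{equation}\label{zerotemp}
e^{R_m^\infty}\le e^{\epsilon N}\mu_\varrho^{-1/\beta}S(m)
+\mu_\varrho^{-1}e^{CN-(t-1)\epsilon N}.
\end{equation}

The second tool describes the effect of one additional example. Let
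$\langle\cdot\rangle$ be the average over independent $\w,\w'$ from an
arbitrary probability measure $\pi$ on the sphere, let $q=\w\cdot\w'$, and
set
\[
\Delta(\pi)=\E\langle e^{-\beta V(\w\cdot\x)}\rangle^{1/\beta}-1 .
\]
For every $\eta\in(0,1)$ there are $K,\delta>0$ such that
\begin{equation}\label{onestep}
\left\langle\min\{(1-\eta)c(1-|q|)^\nu,\delta\}\right\rangle
\le\frac{2\Delta(\pi)}{\beta-1}
\le\left\langle(1+\eta)c(1-q)^\nu+K(1-q)\right\rangle .
\end{equation}
The constants do not depend on $N$ or $\pi$, and they are uniform for
$\beta$ in any bounded interval $(1,\beta_0]$. Because $\pi$ is arbitrary,
we will never have to prove that a Gibbs measure is localized.

To derive (\ref{onestep}), write $Y=e^{-V(\w\cdot\x)/2}$ and
$Y'=e^{-V(\w'\cdot\x)/2}$. Both lie in a fixed compact interval
$I\subset(0,\infty)$, and $\E(Y-Y')^2=2[1-F(q)]$. Define $\psi$ by
$\psi(1)=\psi'(1)=0$ and $\psi''(z)=z^{\beta-2}$. Direct minimization shows
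that
\begin{equation}\label{bregman}
\langle Y^{2\beta}\rangle^{1/\beta}-\langle Y^2\rangle
=(\beta-1)\min_{y\in I}\left\langle y^2\psi(Y^2/y^2)\right\rangle ,
\end{equation}
and the expectation of the left side is $\Delta(\pi)$. On $I\times I$ we
have
\[
y^2\psi(Y^2/y^2)=2(Y-y)^2+O(|Y-y|^3),\qquad
y^2\psi(Y^2/y^2)\ge(Y-y)^2/C .
\]
By uniform continuity and Chebyshev's inequality, the event
$|Y-Y'|>\epsilon$ has probability at most $C_\epsilon(1-q)$. As $\nu<1$,
this implies
\begin{equation}\label{third}
\E|Y-Y'|^3=o((1-q)^\nu)\quad\mbox{as }q\to1 .
\end{equation}
The choice $y=\langle Y\rangle$ bounds the minimum in (\ref{bregman}) by
$\langle(Y-Y')^2+C|Y-Y'|^3\rangle$. With (\ref{rough}) and (\ref{third})
this gives the right half of (\ref{onestep}).

For the left half let $\phi(z)=\tau^2(1-e^{-z^2/\tau^2})$, which is at most
$\min(z^2,\tau^2)$. If $\tau$ is small, then
$y^2\psi(Y^2/y^2)\ge2(1-\eta/2)\phi(Y-y)$ on $I\times I$. The Gaussian
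kernel is positive definite, so $\phi(Y-Y')$ is a squared Hilbert distance
and $2\langle\phi(Y-y)\rangle\ge\langle\phi(Y-Y')\rangle$ for every $y$.
The function $2\E\phi(Y-Y')$ of $q$ is continuous, and it is positive on
$(-1,1)$ because $V$ is not constant. By (\ref{third}) it is asymptotic to
$c(1-q)^\nu$ at $q=1$. It is even if $V$ is even, and positive at $q=-1$
otherwise. This completes the proof of (\ref{onestep}).

We can now replace the examples by a Gaussian field. For
$\xi(q)=\sum_{j\ge1}\xi_jq^j$ with $\xi_j\ge0$, let $G$ be the centered
Gaussian field on the sphere with covariance $N\xi(\w\cdot\w')$, and put
\[
S[\xi]=\E\|e^{G-N\xi(1)/2}\|_\beta .
\]
Let $\bar S(\bar m)$ be the average of $S(n)$ over a Poisson number $n$
with mean $\bar m$. We interpolate between the two as is done for diluted
spin glasses \cite{Diluted}. Take $n$ Poisson with mean $t\bar m$,
$0\le t\le1$, and let
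\[
W_t=L_n\exp\left[\sqrt{1-t}\,G-(1-t)N\xi(1)/2\right],\qquad
d\pi_t\propto W_t^\beta d\mu .
\]
Differentiation of the Poisson weights and Gaussian integration by parts
give
\begin{equation}\label{interp}
\frac{d}{dt}\E\|W_t\|_\beta=\E\left[\|W_t\|_\beta\left(\bar m\Delta(\pi_t)
-\frac{\beta-1}2N\langle\xi(1)-\xi(q)\rangle\right)\right].
\end{equation}
All fields used below are continuous, so the resulting inequalities may be
derived for finitely supported $\mu$ and passed to the limit.

Put $a_+=(1+\eta)c\alpha$ and $a_-=(1-\eta)^2c\alpha$. We ignore the
rounding of $\alpha N$, which can be absorbed in $\eta$. From
(\ref{onestep}) and (\ref{interp}) we obtain
\begin{equation}\label{compup}
S(m)\le2\bar S(m)\le2S[\xi_+],\qquad
\xi_+(q)=a_+[1-(1-q)^\nu]+K\alpha q,
\end{equation}
where the first step holds because $m$ is a median of the Poisson law. In
the other direction, whenever
$\xi(1)-\xi(q)\le\min\{a_-(1-|q|)^\nu,(1-\eta)\delta\alpha\}$ on $[-1,1]$
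and $\alpha$ is large,
\begin{equation}\label{complow}
S[\xi]\le\bar S((1-\eta)m)\le2S(m).
\end{equation}
For the last step, subadditivity gives $\ln S(n)\le2nR^\infty_m/m$ when
$n>m$, and $R^\infty_m/m$ is arbitrarily small for large $\alpha$ by
(\ref{crude}). By Chernoff's bound, the terms with $n>m$ then contribute at
most $1\le S(m)$.

Both Gaussian problems will be solved with the same trial function. Let
$a$ stand for $a_+$ or $a_-$, write $s=1-q$ and $v(s)=as^\nu$, and fix
$1<\beta<\infty$. Two scales $s_1\le s_0$, both of order
$\alpha^{-1/\nu}$, are defined by
\[
\begin{array}{lll}
s_1=s_0,&\nu v(s_0)=1/\beta&\mbox{if }\beta\le\beta_c,\\[1mm]
\nu(1-\nu)v(s_1)=1/\beta^2,&\nu v(s_0)=1-\nu&\mbox{if }\beta>\beta_c .
\end{array}
\]
We abbreviate $v_i=v(s_i)$, $v_i'=v'(s_i)$ and $\ell=1/v_0'-s_0$, and set
\begin{equation}\label{trial}
k(s)=\begin{cases}
1/(\beta s),&s\le s_1,\\
\sqrt{-v''(s)},&s_1<s<s_0,\\
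1/(s+\ell),&s\ge s_0 .
\end{cases}
\end{equation}
The scales make $k$ continuous, with $k(s_0)=v_0'$. Our bounds will meet at
the value
\begin{equation}\label{phi}
\Phi(a)=\frac{\ln v_0'+1-v_0}2+\int_{s_1}^{s_0}k\,ds
+\frac\beta2(v_1-s_1v_1')+\frac{\ln s_1}{2\beta}.
\end{equation}
For $\beta>\beta_c$ the integral equals $\frac2\nu(1-\nu-1/\beta)$.
Substitution gives, in both cases,
\begin{equation}\label{phival}
\frac\beta{\beta-1}\Phi(a)=\frac1{2\nu}\ln(\nu a)+C_\beta .
\end{equation}

Consider first the lower bound, with $a=a_-$. We use the
Crisanti--Sommers formula, proved by Talagrand \cite{CS}. In our variables
it states that for an even polynomial $\xi$ of the above form
\begin{equation}\label{cs}
\lim_{N\to\infty}\frac{\E\ln\|e^G\|_\beta}N=\inf_\varpi\frac12\left\{
\int[\xi(1)-\xi(1-\sigma)]\,\varpi(d\sigma)
+\int_0^1\left[\frac1{\Lambda(s)}-\frac1{\beta s}\right]ds\right\}.
\end{equation}
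Here $\varpi$ runs over the measures of total mass $\beta$ with compact
support in $(0,1]$, and
\[
\Lambda(s)=\int\min(s,\sigma)\,\varpi(d\sigma)
=\beta s-\int(s-\sigma)_+\,\varpi(d\sigma).
\]
Insert $1/\Lambda\ge2k-k^2\Lambda$, which is the easy half of the duality
developed in \cite{JT}. With $u(\sigma)=\int_\sigma^1(s-\sigma)k(s)^2ds$, the
right side of (\ref{cs}) is seen to be at least
\begin{equation}\label{dual}
\frac\beta2\Big\{\xi(1)+\inf_\sigma[u(\sigma)-\xi(1-\sigma)]\Big\}
-\frac12\int_{s_1}^1\left[\beta sk^2-2k+\frac1{\beta s}\right]ds .
\end{equation}
Formula (\ref{cs}) describes typical fields, whereas $S[\xi]$ is in general
dominated by rare ones. The idea is to remove the long wavelength part of
the field, just far enough for Jensen's inequality to become sharp.

To find the right cutoff, let $T(\sigma)=v'(\sigma)-\int_\sigma^\infty k^2ds$,
so that $(v+u)'=T+1/(1+\ell)$. By construction $T=0$ on $[s_1,s_0]$. Below
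$s_1$ we have $-v''\le k^2$, hence $T\le0$. Above $s_0$ we have $T\ge0$,
because $0<\ell\le s_0\nu/(1-\nu)$ makes $v'(\sigma)(\sigma+\ell)$
increasing there. It follows that on $(0,1]$
\begin{equation}\label{b}
v+u\ge b,\qquad b=v_0+u(s_0)-s_0=v_0+\ln v_0'-1+o(1),
\end{equation}
and that $v_1+u(s_1)=b+o(1)$. In (\ref{b}) we used the explicit form
\begin{equation}\label{uexpl}
u(\sigma)=\ln\frac{1+\ell}{\sigma+\ell}-\frac{1-\sigma}{1+\ell},
\qquad\sigma\ge s_0 .
\end{equation}
In particular $b=\nu^{-1}\ln a+O(1)$. Let $p$ be the largest even integer
with $bp^\nu\le a$, and define
\[
\xi_-(q)=b\,[1-(1-q^p)^\nu].
\]
This function is even and has nonnegative Taylor coefficients. For large
$\alpha$ it satisfies the condition preceding (\ref{complow}), and so do
its Taylor polynomials.

We claim that, uniformly on $(0,1]$,
\begin{equation}\label{obstacle}
\xi_-(1-\sigma)\le u(\sigma)+o(1).
\end{equation}
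Put $z=v(\sigma)$ and fix a large constant $z_0$. We have $bp^\nu\sim a$
and $b-\xi_-(1-\sigma)\ge b(1-e^{-p\sigma})^\nu$, and we distinguish three
ranges.
\begin{itemize}
\item[(i)] If $z\le z_0$, then $p\sigma\to0$. Thus
$\xi_-(1-\sigma)\le b-z+o(1)$, and (\ref{b}) applies.
\item[(ii)] If $z>z_0$ and $\sigma\le b/p$, then
$\xi_-(1-\sigma)\le b-\frac12\min(z,b)$ and $z\le2b^{1+\nu}$. On the other
hand $u(\sigma)\ge b-C-\nu^{-1}\ln z$ by (\ref{uexpl}). For large $z_0$ and
$\alpha$, (\ref{obstacle}) holds here with no error term.
\item[(iii)] If $\sigma>b/p$, then
$\xi_-(1-\sigma)\le b(1-\sigma)^p\le be^{-b}$, while $u\ge0$.
\end{itemize}

Now let $\xi\le\xi_-$ be a Taylor polynomial with $\xi(1)\ge b-1/\alpha$.
The integrals needed in (\ref{dual}) are
\begin{align*}
\int_{s_1}^1sk^2ds&=u(s_1)+s_1\int_{s_1}^1k^2ds=b-v_1+s_1v_1'+o(1),\\
\int_{s_0}^1k\,ds&=\ln v_0'+o(1).
\end{align*}
Jensen's inequality gives $\ln S[\xi]\ge\E\ln\|e^G\|_\beta-N\xi(1)/2$.
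Combining it with (\ref{complow}), (\ref{dual}) and (\ref{obstacle}), we
arrive at
\[
\frac{\ln S(m)}N\ge-\frac b2+\frac\beta2(v_1-s_1v_1')
+\int_{s_1}^{s_0}k\,ds+\ln v_0'+\frac{\ln s_1}{2\beta}-o(1)
=\Phi(a_-)-o(1).
\]
Since $\eta$ is arbitrary, (\ref{phival}) gives the lower bound in
(\ref{main}) for $1<\beta<\infty$. Monotonicity in $\beta$ extends it to
$\beta=\infty$.

The Bayes risk requires one more step, in which the comparison model is
itself placed in a retarded phase. For $\beta=1$ take $k(s)=1/s$ on all of
$(0,1]$. Then $u(\sigma)=-\ln\sigma-1+\sigma$ and the integral in
(\ref{dual}) vanishes. Define $\xi_-$ and $\xi$ as before, but with
\[
b=\min_{\sigma>0}[v(\sigma)-\ln\sigma-1]-\epsilon
=\frac{\ln(\nu a)}\nu+2C_1-\epsilon .
\]
Now (\ref{obstacle}) holds for large $\alpha$ with no error term. In range
(i) the error is absorbed by $\epsilon$, range (ii) is unchanged, and in
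range (iii) we have $b(1-\sigma)^p\le(1-\sigma)^2/2\le u(\sigma)$. Let
${\cal Z}=\int d\mu\,e^{G-N\xi(1)/2}$. By (\ref{dual}) and Jensen's
inequality, $N^{-1}\E\ln{\cal Z}\to0$ as $N\to\infty$.

A change of measure familiar from planted models \cite{Planted} shows that
$\zeta=N^{-1}\E[{\cal Z}\ln{\cal Z}]\ge0$ also tends to zero. The law of
$G$ tilted by ${\cal Z}$ is that of $G(\w)+N\xi(\w\cdot\w_0)$ with uniform
$\w_0$, and the resulting law of ${\cal Z}$ does not depend on $\w_0$. Under
either law, $\ln{\cal Z}$ is therefore a $\sqrt{N\xi(1)}$-Lipschitz function
of standard Gaussians. The event $|\ln{\cal Z}|\le\epsilon'N$ has
probability tending to one, so its tilted probability is at least
$e^{-\epsilon'N}/2$. By concentration, the latter is also at most
$\exp[-N(\zeta-\epsilon')_+^2/(2\xi(1))]$. As $\epsilon'$ is arbitrary,
$\zeta\to0$.

The first inequality of (\ref{complow}) holds for all $\beta\in(1,2]$, and
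both of its sides equal one at $\beta=1$. We may compare their right
derivatives there, since $S(n)\le e^{C(\beta-1)n}$ justifies differentiating
the Poisson average. With $n$ Poisson of mean $(1-\eta)m$, and using
$R^1_n\le Cn$, this gives
\[
N\xi(1)/2-\E[{\cal Z}\ln{\cal Z}]\le\E R_n^1\le R^1_m+o(N).
\]
Hence $R_m^1/N\ge b/2-o(1)$, which is the lower bound for $\beta=1$.

For the upper bound we take $a=a_+$ and $\xi=\xi_+$, and use Guerra's
replica symmetry breaking interpolation \cite{Guerra}. Its application to
fractional moments is due to Talagrand \cite{TalagrandLD}. We spell it out
because $\xi'(1)=\infty$ in our case. Choose a grid
$1-s_0=q_0<\cdots<q_J=1-s_1$, with $J=0$ if $\beta\le\beta_c$. Let
$\theta(q)=q\xi'(q)-\xi(q)$ and $B(s)=1+K\alpha+k(s)$, and put
\[
\xi_j'=\xi'(q_j),\quad\theta_j=\theta(q_j),\quad B_j=B(1-q_j),\quad
\gamma_j=\frac{B_j-B_{j-1}}{\xi_j'-\xi_{j-1}'},
\]
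with $\xi_{-1}'=\theta_{-1}=0$ and $B_{-1}=1$. Then $\gamma_0=1$. For
$j\ge1$, the mean value theorem identifies $\gamma_j$ with a value of
$k'/v''=(1-\nu/2)/(sk)$ in the $j$th interval. Since $sk$ falls from
$1-\nu$ at $s_0$ to $1/\beta$ at $s_1$, we have
$1=\gamma_0<\gamma_1<\cdots<\gamma_J<\beta$.

Let $\omega_\ba$, $\ba\in\mathbb{N}^J$, be the unnormalized weights of a
Ruelle cascade with parameters $\gamma_1/\beta,\ldots,\gamma_J/\beta$. We
need its basic property \cite{Panchenko}, which follows level by level from
the scaling of the underlying Poisson processes. Suppose that independent
marks, identically distributed within each level $0,\ldots,J$, are attached
to the nodes of the tree, and that $A_{J+1}(\ba)$ is a fixed function of the
marks on the path to $\ba$. Then
\begin{equation}\label{cascade}
\E\Big(\sum_\ba\omega_\ba e^{\beta A_{J+1}(\ba)}\Big)^{1/\beta}
=e^{A_0}\,\E\Big(\sum_\ba\omega_\ba\Big)^{1/\beta},\qquad
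A_j=\frac1{\gamma_j}\ln\E_je^{\gamma_jA_{j+1}},
\end{equation}
where $\E_j$ averages over the mark at level $j$. The moment on the right is
finite because $\gamma_1>1$.

Build from such marks a Gaussian scalar $\chi(\ba)$ with covariance
$N\theta_j$, and a Gaussian vector $\y(\ba)$ whose independent components
have covariance $N\xi_j'$. Here $j$ is the last level shared by the two
paths. The covariance of $G(\w)+\chi(\ba)$ exceeds that of
$\w\cdot\y(\ba)$ by
\[
{\cal C}=N[\xi(q)-\xi(q_j)-\xi'(q_j)(q-q_j)].
\]
This is nonnegative because $\xi_+$ is convex on $[-1,1]$, and on the
diagonal it equals ${\cal C}_d=N(v_1-s_1v_1')$. For
\[
{\cal Z}_t=\sum_\ba\omega_\ba\int d\mu(\w)\,
e^{\beta\sqrt t\,[G(\w)+\chi(\ba)]+\beta\sqrt{1-t}\;\w\cdot\y(\ba)},
\]
integration by parts gives, with $\langle\cdot\rangle$ the corresponding
Gibbs average,
\begin{equation}\label{guerra}
\frac d{dt}\E{\cal Z}_t^{1/\beta}
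=\E\left[{\cal Z}_t^{1/\beta}\Big(\frac\beta2{\cal C}_d
-\frac{\beta-1}2\langle{\cal C}\rangle\Big)\right]
\le\frac\beta2{\cal C}_d\,\E{\cal Z}_t^{1/\beta}.
\end{equation}

Both ends are evaluated by (\ref{cascade}). At $t=1$ the scalar field
contributes the factor
$\exp[\frac N2\sum_j\gamma_j(\theta_j-\theta_{j-1})]$. At $t=0$ we start
the recursion from
\[
\ln\|e^{\w\cdot\y}\|_\beta\le\frac{|\y|^2}{2NB_J}
+\frac N2\left[B_J-\frac{1+\ln(\beta B_J)}\beta\right]+o(N).
\]
To see this bound, replace $\w$ by a Gaussian vector with variance
$1/(N\beta B_J)$ per component and keep only the event that its length
exceeds one. The spherical average increases with the radius, and
Cram\'er's theorem gives the probability of the event. The Gaussian
integration at level $j$ then replaces $B_j$ by $B_{j-1}$ in the quadratic
term and adds $\frac N{2\gamma_j}\ln(B_j/B_{j-1})$. Thus (\ref{guerra})
yields
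\begin{align}
\limsup_{N\to\infty}\frac2N\ln S[\xi_+]\le{}&
\sum_{j=0}^J\left[\frac1{\gamma_j}\ln\frac{B_j}{B_{j-1}}
-\gamma_j(\theta_j-\theta_{j-1})\right]-\xi(1)\nonumber\\
&+B_J-\frac{1+\ln(\beta B_J)}\beta+\beta(v_1-s_1v_1').\label{rsb}
\end{align}
We refine the grid, use $\gamma\,d\theta=q\,dB$ and integrate by parts. The
right side of (\ref{rsb}) becomes
\begin{align*}
&\ln B_0+q_0-[\xi(1)-\xi(q_0)]
+\int_{s_1}^{s_0}\left(\frac{k^2}B+B\right)ds\\
&\qquad+s_1B_J-\frac{1+\ln(\beta B_J)}\beta+\beta(v_1-s_1v_1').
\end{align*}
Since $\nu<1$, we have $\alpha s_0\to0$. Therefore $B=k\,(1+o(1))$ on
$[s_1,s_0]$ and $\xi(1)-\xi(q_0)=v_0+o(1)$, so the linear term of $\xi_+$
drops out. The last expression is then $2\Phi(a_+)+o(1)$. By (\ref{compup})
and (\ref{phival}), the upper bound in (\ref{main}) holds for
$1<\beta<\infty$, and by monotonicity also for $\beta=1$.

It remains to bound the regret from above, for which we return to
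(\ref{zerotemp}). Take $N^{-1}$ times the logarithm of each of its two terms
and subtract $\frac1{2\nu}\ln(\nu c\alpha)$. The results are at most
\[
\epsilon+\frac{\beta-1}\beta C_\beta+\frac{C+\nu^{-1}\ln t}\beta+o(1)
\qquad\mbox{and}\qquad C+\frac{\ln t}\nu-(t-1)\epsilon .
\]
Choose $t$ so large that the second is below $C_\infty$. Then let
$\beta\to\infty$, and finally $\epsilon\to0$. This completes the proof of
(\ref{main}).

Let us illustrate the results. By (\ref{ends}), protection against an
adversary costs
\begin{equation}\label{gap}
\frac{R_m^\infty-R_m^1}N=\frac1\nu-\frac12
-\frac{1-\nu}{2\nu}\ln(1-\nu)+o(1)
\end{equation}
nats per dimension. Within the class considered, this number depends on
neither the amplitude nor the shape of the potential. As an example, let $V$
be bounded and Lipschitz except for one cusp of the form
$|\lambda-\lambda_1|^\kappa$ with $0<\kappa<\frac12$. Rescaling
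$\lambda-\lambda_1$ by $\sqrt{1-q}$ gives (\ref{rough}) with
$\nu=\kappa+\frac12$, as in the classical theory of such singularities
\cite{IH}. The cost (\ref{gap}) is about $1.06$ for $\kappa=\frac14$ and
approaches $\frac32+\frac12\ln2\approx1.85$ as $\kappa\to0$.

Every $\nu\in(0,1)$ does occur. Take $e^{-V/2}$ proportional to
$C+\sum_{n\ge1}n^{-j\nu-1/2}\cos(n^j\lambda)$, with an integer $j>1/\nu$ and
a large $C$. The diagonal terms of $1-F(q)$ are proportional to
$\sum_nn^{-2j\nu-1}(1-e^{-(1-q)n^{2j}})$, which is asymptotic to a multiple
of $(1-q)^\nu$, and the other terms add up to $O(1-q)$. The cost
(\ref{gap}) can thus be arbitrarily large.

As $\nu\to1$, the transition point $\beta_c$ moves to infinity and
$C_\beta$ tends to $\frac12-\frac{\ln\beta}{2(\beta-1)}$. This is the
dependence on $\beta$ found in the regular setting of \cite{Yagli}, and it
includes the classical gap of one half. For $\nu<1$ the two expressions in
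(\ref{between}) are different analytic functions, so $C_\beta$ is singular
at $\beta_c$. Up to that point a replica symmetric trial ($J=0$) is exact,
and beyond it our bounds are attained by a continuous hierarchy. A hierarchy
of this type is known from the problem of a particle in a random potential
with long range correlations \cite{Particle}. Large deviations of ground
states in Gaussian spherical models have been studied in \cite{LD}. It is
the comparison (\ref{onestep}) that brings this physics to bear on the
coding of non-Gaussian data.

The two examples of \cite{HO01} show how the worst case differs from the
average at small $\alpha$. For Gaussian data with variance $\frac12$ along
the axis, Bayesian learning is retarded up to $\alpha=4$, whereas
(\ref{retard}) gives $\alpha_c=1$. For the step $V=-\ln2\Theta(\lambda)$ the
mean of the data reveals the direction, so Bayesian learning is not
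retarded at all. Yet Cover's counting formula \cite{Cover} gives
$e^{R_m^\infty}=2\sum_{i<N}\binom{m-1}i$, and the trivial estimator stays
asymptotically minimax for all $\alpha<2$. The step also shows that
(\ref{rough}) alone does not imply (\ref{main}). It has $\nu=\frac12$ and
$c=4\sqrt2/\pi$, for which (\ref{main}) would read
$R_m^\infty/N\simeq\ln\alpha+2+\ln(4/\pi)$, while the true value is
$\ln\alpha+1$.

In summary, learning a direction is retarded against an adversary as well,
and for a continuous potential with one well separated minimum the
threshold depends only on the position of that minimum. For bounded,
H\"older continuous potentials obeying (\ref{rough}), we have determined
all risks from the Bayes risk to the minimax regret, up to an error per
dimension that vanishes when $N\to\infty$ and then $\alpha\to\infty$. The
regret is the complexity term of the minimum description length principle,
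so (\ref{main}) tells how large a gain in log likelihood is needed before a
fitted direction shortens the description of the data. We have not obtained
the regret at intermediate $\alpha$, nor the constants for general
potentials with jumps. In both cases a single example can change the
relevant likelihood ratios by a finite factor, and our Gaussian comparison
loses its sharpness.

\end{document}
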